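# A Row-by-Row Proof of the Error Bound for Left-Stochastic Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the perturbation error bound of Arora, Gupta, Kapila and Fazel for the left-stochastic decomposition (LSD). One singular value decomposition reduces the problem to a difference of two squares, and no eigenvector perturbation theory is needed. When the perturbed matrix is factorized without rescaling, we obtain their full theorem with an explicit constant, two fewer terms, and no smallness assumption. When the scale is also optimized, we show that their bound on the factor holds for small perturbations, while their constant 2 for the fitted matrix can fail. The same argument gives their description of the exact factors of rank $k$, with a correction to their uniqueness condition for $k\ge7$ clusters.

## 1. Introduction

Arora et al. (2011) cluster $n$ samples by approximating a similarity matrix by $P^TP$, where each column of $P$ is a probability distribution on $k$ clusters. Their quantitative guarantee, Theorem 3, bounds how far the best factor moves, up to an orthogonal map, when the matrix is perturbed. We take this as their main theorem and give it an elementary proof. At zero noise, our key inequality also yields the rotation statements of their Theorem 1.

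Section 1.1 reviews earlier proofs, and Sections 1.2 and 1.3 recall the model and the bound. Section 2 states the results, and Section 3 contains the entire proof of the main theorem. Section 4 gives two examples that mark the limits of the original statements.

### 1.1. Related Work in Matrix Perturbation

The original proof uses spectral perturbation theory and accounts for the movement of the eigenvalues, the movement of the eigenvectors, and their interaction. (This description follows the main text of Arora et al. (2011); we have not seen their supplement.)

The simplest route we know in the later literature is Lemma 5.4 of Tu et al. (2016); see also Ge et al. (2017, Lemma 41). It bounds the distance between two matrices, up to an orthogonal map, by the distance between their Gram matrices. Its proof expands a quartic trace polynomial, completes a matrix square with a tuned coefficient, and controls the remainder in the semidefinite order. Arias-Castro et al. (2020) prove a version for Schatten norms using a pseudoinverse. Maystre et al. (2025) derive a square-root bound from the Powers–Størmer–Kittaneh inequality.

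Proposition 1 below is the inequality of Tu et al. with a larger constant, so its statement is not new. The orthogonal map we use is the Procrustes solution of Schönemann (1966). For matrices with orthonormal rows, our calculation becomes the classical one with principal angles (Stewart & Sun, 1990; Chen et al., 2021), and for a single row it is familiar from phase retrieval.

Our simplification is to notice that orthonormality is unnecessary. After the singular value decomposition (SVD), every interaction between different rows is a square with a favorable sign and can be dropped. Only scalar inequalities remain. We have not seen this reduction elsewhere. Section 5 shows that it also recovers the constant of Tu et al. and the bound of Maystre et al.

### 1.2. The LSD Model

Fix $1\le k\le n$, and let
$$\mathcal S=\{Q\in\mathbb R^{k\times n}: Q\ge0,\ Q^T1_k=1_n\}$$
be the set of left-stochastic matrices. Given a symmetric matrix $\tilde K$ and a scale $c>0$, the LSD problem is
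$$\min_{Q\in\mathcal S}\ \|c\tilde K-Q^TQ\|_F. \tag{1}$$

**LSDable:** We normalize an exactly factorizable matrix so that $K=P^TP$ with $P\in\mathcal S$, and call it LSDable. Then $\|K^{1/2}\|_F^2=\operatorname{tr}K=\|P\|_F^2$.

**Notation:** The $k$th largest eigenvalues of $K$ and $\tilde K$ are $\lambda_k$ and $\tilde\lambda_k$. Thus $\lambda_k$ is the smallest eigenvalue of $PP^T$. The Euclidean length of a vector $a$ is $|a|$.

Arora et al. require every similarity matrix to be symmetric with positive top $k$ eigenvalues. The symmetry and rank hypotheses below are therefore among their standing assumptions.

### 1.3. The Original Error Bound

Let $K=P^TP$ be LSDable, let $\tilde K=K+W$ with $\|W\|_F\le\epsilon$, and let $\hat P$ solve (1). Theorem 3 of Arora et al. asserts that
$$\|K-\hat P^T\hat P\|_F\le2\epsilon. \tag{2}$$
It also asserts that, if $\|W\|_F=o(\tilde\lambda_k)$, then
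$$\|P-R\hat P\|_F\le\epsilon\left(1+C_1\frac{\sqrt k}{|\tilde\lambda_k|}\Big(\|K^{1/2}\|_F+\epsilon\Big)\right) \tag{3}$$
for an orthogonal $R$ and a constant $C_1$.

We read this theorem with $c=1$, the scale at which $K=P^TP$. Their Proposition 2 instead defines a scale by minimizing (1) over $c$ as well. If that is done for $\tilde K$, then (2) is false (Section 4.2). We prove (3) under both conventions.

## 2. Theoretical Results

Proposition 1 and Theorem 3 are proved in Section 3. The other results play no part in that argument and are proved in the supplemental material at the end.

**Proposition 1 (Alignment)** *Let $A,B\in\mathbb R^{k\times n}$, and let $\lambda$ be the smallest eigenvalue of $AA^T$. There is an orthogonal $k\times k$ matrix $R$ such that*
$$\lambda\,\|A-RB\|_F^2\le2\,\|A^TA-B^TB\|_F^2 .$$

The case of equal Gram matrices gives parts (a) and (b) of Theorem 1 of Arora et al.

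**Theorem 1 (Exact Factors)** *Let $K=P^TP$, where $P\in\mathcal S$ has rank $k$.*

*(a) If $M\in\mathbb R^{k\times n}$ and $M^TM=K$, then $M=RP$ for exactly one orthogonal $R$.*

*(b) If also $M\in\mathcal S$, then $R1_k=1_k$.*

Part (c) of their theorem claims uniqueness when $K$ contains a permutation matrix of size at least $\lfloor k/2\rfloor+1$. The next result implies that claim for $k\le6$. Section 4.1 disproves the claim for every $k\ge7$ and shows that the threshold below is best possible.

**Theorem 2 (Uniqueness up to Relabeling)** *Let $K=P^TP$, where $P\in\mathcal S$ has rank $k$. If $K$ has an $m\times m$ submatrix that is a permutation matrix, with $m\ge k-2$, then every factor of $K$ in $\mathcal S$ is a row permutation of $P$. For $k=2$, no submatrix is needed.*

We now state the main theorem.

**Theorem 3 (Error Bound)** *Let $K=P^TP$ with $P\in\mathcal S$. Let $\tilde K=K+W$, where $W$ is symmetric and $\|W\|_F\le\epsilon$. Let $\hat P$ minimize (1) with $c=1$. Then (2) holds, and there is an orthogonal $R$ such that*
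$$\sqrt{\lambda_k}\,\|P-R\hat P\|_F\le2\sqrt2\,\epsilon, \tag{4}$$
$$|\tilde\lambda_k|\,\|P-R\hat P\|_F\le5\epsilon\sqrt k\,\|K^{1/2}\|_F. \tag{5}$$
*In particular, (3) holds with $C_1=5$ whenever $\tilde\lambda_k\ne0$.*

Thus the middle term of (3) suffices by itself, whatever the size of $W$. For small perturbations, a bound of the same form holds when the scale is optimized.

**Proposition 2 (Optimized Scale)** *Let $K$ and $\tilde K$ be as in Theorem 3, with $\tilde\lambda_k>0$ and $\|W\|_F\le\tilde\lambda_k/7$. Let $(c,\hat P)$ minimize (1) jointly over $c>0$ and $\mathcal S$. Then, for some orthogonal $R$,*
$$\|P-R\hat P\|_F\le11\,\epsilon\,\|K^{1/2}\|_F/\tilde\lambda_k .$$
*In particular, (3) holds with $C_1=11$.*

## 3. Proving the Error Bound

### 3.1. Proof Overview

We rotate the two factors so that their cross product is diagonal, and then compare them one row at a time.

We use two textbook facts (Horn & Johnson, 2013). The first is the SVD: a real square matrix equals $U\Sigma V^T$, with $U,V$ orthogonal and $\Sigma$ diagonal and nonnegative. The second is Weyl's inequality: the $k$th largest eigenvalues of symmetric matrices $X,Y$ differ by at most $\|X-Y\|_F$. In this section it serves only to replace $\lambda_k$ by $\tilde\lambda_k$.

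### 3.2. Full Proof of Proposition 1

**Step 1: Rotate.** Take an SVD $AB^T=U\Sigma V^T$ and set $R=UV^T$, so that $\|A-RB\|_F=\|U^TA-V^TB\|_F$. Replacing $A$ by $U^TA$ and $B$ by $V^TB$ preserves $A^TA$, $B^TB$ and $\lambda$. We may therefore assume that $R=I$ and that $AB^T$ is diagonal, with entries $a_i\cdot b_i\ge0$, where $a_i,b_i$ are the rows of $A,B$.

**Step 2: Drop the off-diagonal entries.** By cyclicity of the trace,
$$\|A^TA-B^TB\|_F^2=\|AA^T\|_F^2+\|BB^T\|_F^2-2\|AB^T\|_F^2 .$$
The matrix in the subtracted term is diagonal. Keep only the diagonals of the other two, and use $2(x^2+y^2)\ge(x+y)^2$:
$$
\begin{aligned}
2\|A^TA-B^TB\|_F^2
&\ge2\sum_i\Big(|a_i|^4+|b_i|^4-2(a_i\cdot b_i)^2\Big)\\
&\ge\sum_i\Big(\big(|a_i|^2+|b_i|^2\big)^2-(2\,a_i\cdot b_i)^2\Big)\\
&=\sum_i|a_i+b_i|^2\,|a_i-b_i|^2 .
\end{aligned}
\tag{6}
$$
Since $a_i\cdot b_i\ge0$, we have $|a_i+b_i|^2\ge|a_i|^2=(AA^T)_{ii}\ge\lambda$. The last sum is therefore at least $\lambda\|A-B\|_F^2$. ∎

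### 3.3. Full Proof of Theorem 3

Since $P$ is feasible in (1), we have $\|\tilde K-\hat P^T\hat P\|_F\le\|\tilde K-K\|_F\le\epsilon$. The triangle inequality gives (2), and Proposition 1 with $A=P$, $B=\hat P$ gives (4).

Write $d=\|P-R\hat P\|_F$. A probability vector in $\mathbb R^k$ has squared length between $1/k$ and $1$. Hence $d\le2\sqrt n$ and $\lambda_k\le\operatorname{tr}K\le n\le k\operatorname{tr}K$. By Weyl's inequality and (4),
$$|\tilde\lambda_k|\,d\le\lambda_kd+\epsilon d\le(2\sqrt2+2)\,\epsilon\sqrt n\le5\epsilon\sqrt{k\operatorname{tr}K}.$$
This is (5). ∎

## 4. Examples

In both examples, $J$ is the all-ones square matrix.

### 4.1. The Uniqueness Threshold

For $k\ge3$, consider the block-diagonal left-stochastic matrices
$$P=\operatorname{diag}\!\Big(I_{k-3},\ \tfrac16(J+3I_3)\Big),\qquad P'=\operatorname{diag}\!\Big(I_{k-3},\ \tfrac12(J-I_3)\Big).$$
Since $J^2=3J$, both have the positive definite Gram matrix $\operatorname{diag}\big(I_{k-3},\tfrac14(J+I_3)\big)$. They have different numbers of zero entries, so neither is a row permutation of the other.

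Thus $m=k-3$ is insufficient in Theorem 2. For $k\ge7$ we have $k-3\ge\lfloor k/2\rfloor+1$, so the example contradicts Theorem 1(c) of Arora et al. (2011).

### 4.2. Rescaling the Perturbed Matrix

Let $k=n=2$. For $x\in[-1,1]^2$, let $P(x)\in\mathcal S$ have rows $\frac12(1_2\pm x)^T$. Its Gram matrix is $\frac12(J+xx^T)$. Take $x=(1,\frac12)^T$ and $0<\tau\le\frac15$, and put
$$K=\tfrac12(J+xx^T),\qquad W=\tfrac\tau2(J-xx^T),\qquad\epsilon=\|W\|_F=\tfrac{\sqrt{17}}8\,\tau .$$

Then $\tilde K/(1+\tau)$ is the invertible Gram matrix of $P\big(x\sqrt{(1-\tau)/(1+\tau)}\big)$. The joint minimum of (1) is therefore zero, attained at $c=1/(1+\tau)$. No other scale attains it, because every invertible $Q\in\mathcal S$ satisfies $1_2^T(Q^TQ)^{-1}1_2=2$. Consequently
$$\|K-\hat P^T\hat P\|_F=\frac{\tau}{1+\tau}\|xx^T\|_F=\frac{5\tau}{4(1+\tau)}>\frac{\sqrt{17}}4\,\tau=2\epsilon .$$
With an optimized scale, (2) thus fails for arbitrarily small perturbations.

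## 5. Discussion

The proof never compares the eigenvectors of $K$ and $\tilde K$. It decomposes only the $k\times k$ matrix $P\hat P^T$, and the resulting coordinates separate the problem into $k$ scalar ones.

This reduction also gives the constant of Tu et al. (2016). For one pair of rows, put $\alpha=|a|^2$, $\sigma=a\cdot b\ge0$ and $\rho=|a-b|^2$. The scalar form of their completed square is
$$|a|^4+|b|^4-2\sigma^2=2(\sqrt2-1)\alpha\rho+\big(\rho+\sqrt2(\sigma-\alpha)\big)^2+(4-2\sqrt2)\sigma\rho .$$
Inserting it in the first line of (6) replaces the constant $2$ in Proposition 1 by $1/(2(\sqrt2-1))$.

Alternatively, apply $|a_i+b_i|\ge|a_i-b_i|$ and the Cauchy–Schwarz inequality to the last line of (6). This gives $\|A-RB\|_F^4\le2k\|A^TA-B^TB\|_F^2$, which is Theorem 1 of Maystre et al. (2025).

Like the original theorem, Theorem 3 concerns a global minimizer, although its proof applies to any $\hat P\in\mathcal S$ with $\|\tilde K-\hat P^T\hat P\|_F\le\epsilon$. If the scale is chosen by another rule, such as a closed-form estimate, the theorem applies to $c\tilde K$ with $\epsilon$ replaced by $\|c\tilde K-K\|_F$. We do not analyze the rotation-based algorithm of Arora et al. or their angular criterion for three clusters.

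## Supplemental Material

### Proof of Theorem 1

(a) Apply Proposition 1 with $A=P$ and $B=M$. Since $\lambda_k>0$, the two matrices differ by an orthogonal map, say $M=RP$. Necessarily $R=MP^T(PP^T)^{-1}$.

(b) We have $P^TR^T1_k=M^T1_k=1_n=P^T1_k$. Since $P^T$ is injective, $R^T1_k=1_k$, and hence $R1_k=1_k$. ∎

### Proof of Theorem 2

Order the indices of the submatrix so that $K_{i_sj_t}$ is $1$ for $s=t$ and $0$ otherwise. Two probability vectors have inner product $1$ only if they are the same standard basis vector. In any left-stochastic factor of $K$, columns $i_s$ and $j_s$ are therefore the same basis vector. The zero entries show that these vectors are distinct for distinct $s$.

Given a second factor $M\in\mathcal S$, permute the rows of $P$ and of $M$ so that column $i_s$ of each is $e_s$. By Theorem 1, $M=RP$ for an orthogonal $R$ fixing $1_k$, and this $R$ also fixes $e_1,\dots,e_m$.

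If $m\ge k-1$, these vectors span $\mathbb R^k$, so $R=I$. If $m=k-2$, their orthogonal complement is spanned by $e_{k-1}-e_k$, which $R$ either fixes or negates. Then $R$ is the identity or exchanges the last two coordinates. ∎

### Proof of Proposition 2

It suffices to treat $\epsilon=\|W\|_F$. Write $\lambda=\lambda_k$ and $\hat K=\hat P^T\hat P$. Weyl's inequality gives $\lambda\ge\frac67\tilde\lambda_k\ge6\epsilon$ and $\lambda>0$. Comparison with the feasible pair $(1,P)$ gives $\|c\tilde K-\hat K\|_F\le\epsilon$, so
$$\delta:=\|cK-\hat K\|_F\le(1+c)\epsilon .$$

**Step 1: Bound the scale.** Let $Q,Q'\in\mathcal S$ with $Q$ of rank $k$, and set $z=Q^T(QQ^T)^{-1}1_k$. Then $Qz=1_k$ and $|z|^2\le k/\lambda_{\min}(QQ^T)$. The entries of $Q'z$ sum to $1_n^Tz=1_k^TQz=k$, so $|Q'z|^2\ge k=|Qz|^2$.

If $c\le1$, take $(Q,Q')=(P,\hat P)$ to get
$$k(1-c)\le z^T(\hat K-cK)z\le k\delta/\lambda .$$
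If $c\ge1$, Weyl's inequality shows that the $k$th eigenvalue of $\hat K$ is at least $c\lambda-(1+c)\epsilon\ge\lambda-2\epsilon\ge\lambda/2$. We may then take $(Q,Q')=(\hat P,P)$ to get
$$k(c-1)\le z^T(cK-\hat K)z\le2k\delta/\lambda .$$
In both cases $|c-1|\le2(1+c)\epsilon/\lambda\le(1+c)/3$. Hence $\frac12\le c\le2$ and $|c-1|\le6\epsilon/\lambda$.

**Step 2: Align.** Apply Proposition 1 to $A=\sqrt c\,P$ and $B=\hat P$. Since $2(1+c)^2\le9c$ on $[\frac12,2]$, it gives $\|\sqrt c\,P-R\hat P\|_F\le3\epsilon/\sqrt\lambda$. Using $|\sqrt c-1|\le|c-1|$ and $\sqrt\lambda\le\|P\|_F$, we conclude that
$$\|P-R\hat P\|_F\le\frac{3\epsilon}{\sqrt\lambda}+\frac{6\epsilon\|P\|_F}{\lambda}\le\frac{9\epsilon\|P\|_F}{\lambda}\le\frac{11\,\epsilon\,\|K^{1/2}\|_F}{\tilde\lambda_k}.\qquad∎$$
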